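# The Statistical Cost of an Inexact Lyapunov Function in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer's Lyapunov function is rarely exact: a good controller may raise it for a few steps before driving it down. Consider a countable MDP whose known potential $W$ has sublevel sets of size $O(R^\nu)$. Lu and Chen (2026) showed that competing with the policies certified by $W$ takes $\widetilde\Theta(\varepsilon^{-\max\{2,\nu\}})$ simulator calls. We ask what it costs to compete with the policies certified by some unknown function between $W$ and $DW$, and we characterize the minimax exponent for every $D$. For stationary policies, the exponent is unchanged up to an explicit threshold on $D$. Above the threshold it equals $\max\{2,\nu+1,\chi\}$, where $\chi$ is the value of a control problem with known dynamics. We bound $\chi$ explicitly, and show that it approaches $2\nu$ as the drift weakens. The entire penalty is due to stationarity: a constant number of memory states restores the exponent $\max\{2,\nu\}$. In one example, a 1% uncertainty in the Lyapunov function raises the exponent from 3 to about 5.75, and one bit of memory returns it to 3.

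## 1 Introduction

Reinforcement learning (RL) in queues, power networks and robots must keep an unbounded state under control while it improves reward. Lu and Chen (2026) give a minimax theory for this task. If a known potential $W$ contracts in expectation at every step, samples from a finite *Lyapunov core* suffice. In high effective dimension, their number is nearly linear in the size of the core.

In that theory, $W$ measures the size of the state and also certifies every admissible policy. The second role is restrictive. A scheduler that lets a backlog grow briefly may be exponentially stable and still fail the one-step test. Its certificate is comparable to $W$, but depends on the policy and on the unknown dynamics. We therefore ask:

*How many samples does stable learning require when the Lyapunov function is known only up to a constant factor?*

A constant factor changes occupancy bounds, return times and core sizes only by constants, so one might expect the same rate. However, a common certificate also lets decisions at different states be chosen independently. Without it, two decisions can be stable separately and unstable together. A stationary policy must then choose between them according to which is visited more often, and this requires learning whole transition distributions.

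Our contributions are the following.

- **A sharp threshold and the minimax exponent.** We locate the exact factor at which stationary learning becomes harder, and prove matching exponents on both sides of it. The lower bound holds even when the output may use any larger constant factor than the benchmark.
- **An optimal stationary learner.** It allocates samples according to how sharply stable policies can concentrate their occupancy, and then repairs the learned policy to make it globally stable.
- **A polynomial gain from constant memory.** A polynomial-time learner that outputs a finite-state controller pays no penalty in the exponent. The gain occurs although the state is fully observed and the benchmark is stationary.

### 1.1 Related Work

**Stable learning in countable MDPs.** Shah et al. (2020) study stability on unbounded state spaces. Liu et al. (2022) learn on a finite region and use a known stabilizing policy outside it. Our model, the regenerative analysis and the sampling rate $W^{-2}$ come from Lu and Chen (2026), whose benchmark is the case $D=1$.

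**Constraints and memory.** With one cumulative constraint, sample complexity is linear in the number of states (Vaswani et al., 2022). Gan and Mandal (2026) show that, under constraints on subprocesses, optimizing stationary policies is NP-hard while history-dependent policies are tractable. Our separation is statistical and holds with unlimited computation. Our finite-memory learner combines known devices: budget augmentation and rounding (Boutilier & Lu, 2016; McMahan, 2025), multiple-choice knapsack (Sinha & Zoltners, 1979), and monotone value iteration (Sidford et al., 2018).

**Policy search and distribution learning.** Jia et al. (2023) characterize simulator-based learning of a known policy class $\Pi$ by its spanning capacity, up to horizon factors and $\log|\Pi|$. Our exponent $\chi$ is similar in spirit. Here the class depends on the unknown dynamics, and its entropy is the polynomial factor at issue. Quadratic dependence on the state count is known in reward-free exploration (Jin et al., 2020), whereas we have a single reward function. The ratio $\log|\mathcal A|/\log(1/\gamma)$ below is familiar from open-loop planning (Bubeck & Munos, 2010). We also use iterative reweighting (Clarkson, 1995) and moment matching for absolute values (Lepski et al., 1999; Cai & Low, 2011).

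## 2 Problem Formulation

### 2.1 Countable-State Average-Reward MDPs

The state space $\mathcal S$ is countable, and $2\le|\mathcal A|<\infty$. A query at $(s,a)$ returns a next state drawn from $P(\cdot\mid s,a)$ and a reward in $[0,1]$ with mean $r(s,a)$. The learner knows a reference pair $(s_\circ,a_\circ)$, a potential $W\ge1$ with $W(s_\circ)=1$, and a stationary policy $\pi_{\rm stab}$. For a margin $\zeta\in(0,1)$ and a slack $\kappa\in(0,1)$, put
$$\gamma:=1-\zeta,\qquad \bar\gamma:=1-(1-\kappa)\zeta,\qquad D_\star:=\bar\gamma/\gamma .$$

**Assumption 2.1.** There are known constants $c_W,\alpha\ge1$, $\beta>1$ and $\nu>0$ such that:

1. The cores $\mathcal K_R:=\{W\le R\}$ are enumerable, and $|\mathcal K_R|\le c_WR^\nu$ for $R\ge1$.
2. From any $s\ne s_\circ$, every action gives $W(S')\le\alpha W(s)$ almost surely. Also $PW(s_\circ,a_\circ)\le\beta$.
3. $P^{\pi_{\rm stab}}W\le\gamma W$ away from $s_\circ$.

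### 2.2 Stability with an Inexact Lyapunov Function

A *controller* has a memory $Z_t$ in a countable set. It draws $A_t$ given $(S_t,Z_t)$, and draws $Z_{t+1}$ given $(S_t,Z_t,A_t,S_{t+1})$. At $s_\circ$ it plays $a_\circ$ and ignores its current memory. A *stationary policy* is a controller with one memory state, and may randomize.

**Definition 2.1.** A controller is *$(\gamma,D)$-stable* if some function $V$ satisfies $W(s)\le V(s,z)\le DW(s)$ and
$$\mathbb E[V(S_{t+1},Z_{t+1})\mid S_t=s,Z_t=z]\le\gamma V(s,z)\qquad\text{for all } s\ne s_\circ \text{ and all } z.$$

Let $\tau$ be the hitting time of $s_\circ$. The definition implies exponential stability with overshoot $D$:
$$\mathbb E_{s,z}[W(S_t);\tau>t]\le D\gamma^tW(s).\tag{1}$$
Conversely, suppose a stationary policy satisfies (1) at a rate below $\gamma$. Then it is $(\gamma,D')$-stable for some $D'$, with $V(s)=\sum_t\gamma^{-t}\mathbb E_s[W(S_t);\tau\ge t]$.

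A stable controller has an average reward $\rho(\pi)$ that does not depend on the initial state (Appendix A). Fix $1<D<\bar D<\infty$, and let $\rho^\star$ be the supremum of $\rho(\pi)$ over $(\gamma,D)$-stable **stationary** policies.

**Definition 2.2.** An output $\widehat\pi$ *succeeds* if it is $(\bar\gamma,\bar D)$-stable and $\rho(\widehat\pi)\ge\rho^\star-\varepsilon$. Let $N_{\rm stat}(\varepsilon)$ be the least query budget with which some algorithm returns a successful stationary policy with probability at least $2/3$ on every instance. Define $N_{\rm mem}(\varepsilon)$ in the same way, allowing any controller as output.

All parameters except $\varepsilon$ are fixed, and constants $c,C$ may depend on them.

## 3 Steering on Lyapunov Cores

A transition row must be learned accurately when a stable policy can direct much of its occupancy to that row. The following object measures how many such rows there can be.

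**Definition 3.1 (Switch).** A *switch* is a finite acyclic controlled chain with actions $\mathcal A$, a substochastic kernel $p$ and a potential $w>0$. It has $m$ terminal *outputs* of common potential $\Lambda$, and a separate root of potential 1. Each transition multiplies $w$ by at most $\alpha$, and each non-output node has an action with $pw\le\gamma w$.

The switch has *gain* $u>0$ if, for every output $o$, there are a stationary policy $\pi_o$ and a function $v$ such that:

- $\pi_o$ reaches $o$ from the root with probability at least $u/\Lambda$;
- $w\le v\le Dw$, $v(o)=D\Lambda$, and $p^{\pi_o}v\le\gamma v$ at non-output nodes.

Optional stopping gives $u\le\gamma$. If we place the outputs at potential $\ell$, each can be reached with probability of order $u/\ell$, and each can hide a distribution on about $\ell^\nu$ states. This motivates the *steering exponent*
$$\chi:=\sup\left\{\frac{\log(m\ell^\nu)}{\log(\ell/u)}:\ \text{a switch has parameters }(m,\Lambda,u),\ \ \ell\ge\max\{\Lambda,m^{1/\nu}\}\right\}.\tag{2}$$

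**Proposition 3.1 (Explicit bounds).** *Let $\omega_x:=\log(x|\mathcal A|)/\log(1/\gamma)$ and $\omega:=\max\{1,\nu,\omega_D\}$. Then*
$$\frac{2\nu\omega_1}{\nu+\omega_1}\le\chi\le\frac{2\nu\omega}{\nu+\omega}<2\nu .$$

The proof is in Appendix D.

## 4 Learning Algorithm Design

Fix a large integer $R$, and set
$$K:=\mathcal K_R\setminus\{s_\circ\},\qquad L:=\log R,\qquad H:=\lceil L/\log(1/\bar\gamma)\rceil .$$
We write $x\lesssim y$ for $x\le CL^Cy$. A *row* is a pair in $K\times\mathcal A$. Both algorithms have error $\lesssim1/R$, so we take $R=\widetilde O(1/\varepsilon)$.

### 4.1 Learning with Finite Memory

Let $M:=\lceil\log D/\log D_\star\rceil$ and $c_j:=D^{j/M}$ for $j\in[M]$. In memory state $j$, the controller's certificate will be $c_jW$.

Given a table $h$ on $\mathcal K_{\alpha R}\times[M]$ and a price $\lambda\ge0$, let $\phi_\lambda(x)$ be the smallest maximizer of $h(x,j)-\lambda c_jW(x)$. Put
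$$\Phi(h):=\{\phi_\lambda:\lambda\ge0\},\qquad h^\phi(x):=h(x,\phi(x)),\qquad W^\phi(x):=c_{\phi(x)}W(x).$$
A *rule* draws a pair $(a,\phi)$, plays $a$, and sets the next memory to $\phi(S')$. The *base rule* uses $\pi_{\rm stab}$ and $\phi\equiv1$.

**Algorithm 1.** Run Steps 1–3 for each $\rho\in\{0,1/R,\dots,1\}$, sharing the samples across values of $\rho$.

1. Set $h_0(s,j):=-\log W(s)/\log(1/\gamma)$ on $\mathcal S\times[M]$. Store the base rule at every $(s,j)$ with $s\ne s_\circ$.
2. For $k=0,\dots,H-1$, form $(\widehat r,\widehat P)$ from $\lceil CL^3(R/W(s))^2\rceil$ fresh samples per row $(s,a)$. For each $(s,j)\in K\times[M]$, solve over rules $q$ on $\mathcal A\times\Phi(h_k)$:
$$\max_q\ \mathbb E_q\big[\widehat r(s,a)-\rho+\widehat Ph_k^\phi(s,a)\big]-\frac{W(s)}R\quad\text{s.t.}\quad \mathbb E_q\big[\widehat PW^\phi(s,a)\big]+\frac{W(s)^2}R\le\bar\gamma c_jW(s).\tag{3}$$
If (3) is feasible with value above $h_k(s,j)$, take that value as $h_{k+1}(s,j)$ and store the maximizer. Keep all other entries and rules.
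3. Let $\pi_\rho$ follow the stored rules, and set its memory to $M$ after each visit to $s_\circ$. Estimate
$$F(\rho):=r(s_\circ,a_\circ)-\rho+\mathbb E[h_H(S',M)\mid s_\circ,a_\circ]$$
from $\lceil CL^3R^2\rceil$ fresh samples, replacing $h_H$ by zero outside $\mathcal K_R$.
4. Return $\pi_\rho$ for the largest $\rho$ whose estimate is at least $-C_0L/R$, where $C_0$ is a large constant.

### 4.2 Learning a Stationary Policy

A *candidate* is a pair $(\pi,V)$ with $\pi$ stationary and $W\le V\le DW$. For $\ell=1,2,4,\dots\le R$, let the *shell* $E_\ell$ consist of the rows with $\ell\le W(s)<2\ell$. Put $\gamma_1:=(\gamma+\bar\gamma)/2$.

Starting from $s_\circ$, define the flows
$$d_t^\pi(s,a):=\Pr(S_1,\dots,S_t\in K,\ S_t=s,\ A_t=a).$$
We use the same symbol for their state marginals. The truncated cycle reward and length are
$$G_H(\pi):=r(s_\circ,a_\circ)+\sum_{t=1}^H\langle d_t^\pi,r\rangle,\qquad T_H(\pi):=1+\sum_{t=1}^H\|d_t^\pi\|_1 .$$
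Hats denote the same quantities in the empirical model, which uses $(\widehat r_t,\widehat P_t)$ at time $t$. In particular, $\widehat d^\pi_t$ is known before round $t$.

**Algorithm 2.**

1. Sample $(s_\circ,a_\circ)$ a total of $n_\circ:=\lceil R^{\max\{2,\nu+1\}}\rceil$ times. Start with all candidates.
2. For $t=1,\dots,H$:
   - *Allocate.* Set $n_t\equiv\lceil CL^3\rceil$ on all rows. Double $n_t$ on $B$ for as long as some remaining candidate and some $B\subseteq E_\ell$ satisfy
   $$\widehat d_t^\pi(B)\ge1/R\qquad\text{and}\qquad \sum_{e\in B}n_t(e)<\ell^\nu R^2\,\widehat d_t^\pi(B)^2.\tag{4}$$
   - *Sample.* Form $(\widehat r_t,\widehat P_t)$ from $n_t(e)$ fresh samples of each row $e$.
   - *Eliminate.* Keep the candidates with $\widehat P_t^\pi V\le\gamma(1+1/H)V$ on $K$.
3. Choose a remaining candidate $(\widehat\pi,\widehat V)$ that maximizes $\widehat G_H/\widehat T_H$ to within $1/R$.
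4. *Repair.* Set $V_0:=\bar DW$, except that $V_0(s_\circ):=1$. Let $k_0$ be the least integer with $D\bar D(\gamma_1/\bar\gamma)^{k_0}\le(\bar D-D)/2$. For $k<k_0$, use $\lceil CL\rceil$ fresh samples per row to obtain an estimate $U_k$ that satisfies, with high probability,
$$P^{\widehat\pi}V_k\le U_k\le P^{\widehat\pi}V_k+(\bar\gamma-\gamma_1)W\quad\text{on }K.\tag{5}$$
Set $V_{k+1}:=\min\{V_k,\max\{W,U_k/\bar\gamma\}\}$ on $K$, and $V_{k+1}:=V_k$ elsewhere.
5. Return the policy $\widetilde\pi$ that uses $\widehat\pi$ where $V_{k_0}<\bar DW$, and $\pi_{\rm stab}$ elsewhere.

If either algorithm has nothing to select, it returns $\pi_{\rm stab}$. Algorithm 2 searches over all candidates, and we claim no computational efficiency for it.

## 5 Theoretical Guarantees

### 5.1 Upper Bounds

**Theorem 5.1 (Finite memory).** *Algorithm 1 uses $\widetilde O(\varepsilon^{-\max\{2,\nu\}})$ samples and $\mathrm{poly}(1/\varepsilon)$ arithmetic operations. With probability $1-o(1)$, it returns a $(\bar\gamma,D)$-stable controller with $\lceil\log D/\log D_\star\rceil$ memory states whose average reward is at least $\rho(\pi)-\varepsilon$ for every $(\gamma,D)$-stable controller $\pi$.*

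When $D\le D_\star$, this controller is stationary.

**Theorem 5.2 (Stationary policies).** *With probability $1-o(1)$, Algorithm 2 succeeds and uses $\widetilde O(\varepsilon^{-\max\{2,\nu+1,\chi\}})$ samples.*

Stopping the algorithm when it exceeds this count gives a deterministic budget.

### 5.2 Matching Lower Bounds

**Theorem 5.3.** *For every $D$, we have $N_{\rm stat}(\varepsilon)\ge N_{\rm mem}(\varepsilon)=\Omega(\varepsilon^{-\max\{2,\nu\}})$. If $D>D_\star$, then for every finite $\bar D$,*
$$N_{\rm stat}(\varepsilon)=\Omega(\varepsilon^{-(\nu+1)})\qquad\text{and}\qquad N_{\rm stat}(\varepsilon)\ge\varepsilon^{-\chi+o(1)} .$$

**Corollary 5.4 (Minimax exponents).** *The limit of $\log N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ exists and takes the following values.*

| Output | $1<D\le D_\star$ | $D>D_\star$ |
|---|---|---|
| Stationary policy | $\max\{2,\nu\}$ | $\max\{2,\nu+1,\chi\}$ |
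| Controller with memory | $\max\{2,\nu\}$ | $\max\{2,\nu\}$ |

*In particular, let $\theta(x):=\max\{2,\nu+1,2\nu x/(\nu+x)\}$. For $D>D_\star$, the stationary exponent lies in $[\theta(\omega_1),\theta(\omega_D)]$.*

**Which cost dominates.** Above the threshold, the phase transition moves from $\nu=2$ to $\nu=1$, and memory improves the exponent exactly when $\nu>1$. The term $\nu+1$ is the cost of learning the reference row. The term $\chi$ is the cost of learning the rows that a policy can select. If $(\nu-1)\omega_D\le\nu(\nu+1)$, the exponent is exactly $\max\{2,\nu+1\}$. As $\zeta\to0$, it tends to $\max\{2,2\nu\}$.

**An example.** Take $|\mathcal A|=2$, $\nu=3$, $\zeta=0.01$, $\kappa=1/2$ and $D=1.01$. Then $D_\star<D<D_\star^2$. The stationary exponent lies between $5.749$ and $5.754$, while two memory states achieve exponent 3.

## 6 Conclusion

Knowing a Lyapunov function only up to a constant can nearly square the cost of learning a stationary stable policy. Remembering a rounded value of the certificate removes this cost. Our results concern the exponent of $1/\varepsilon$. We have not optimized the dependence on the other parameters, which in Theorem 5.2 is exponential in $1/(\kappa\zeta)$. A closed form for $\chi$, and the least memory that suffices when $D>D_\star^2$, remain open.

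## A Appendix Roadmap and Regenerative Bounds

Appendices B and C prove the upper bounds. Appendix D bounds the steering exponent, and Appendix E proves the lower bounds. We first record the cycle estimates that they share.

Let $\pi$ be $(\bar\gamma,\bar D)$-stable, which includes the $(\gamma,D)$-stable case. By (1), $\Pr_{s,z}(\tau>t)\le\min\{1,\bar D\bar\gamma^tW(s)\}$. Summing over $t$ and using $\log x\le x-1$ gives
$$\mathbb E_{s,z}\tau\le C(1+\log W(s))\le C(L+W(s)/R).\tag{6}$$
The cycles between visits to $s_\circ$ are therefore i.i.d., with mean length $T(\pi)\in[1,T_0]$ for a constant $T_0$. If $G(\pi)$ is the mean cycle reward, the renewal-reward theorem gives $\rho(\pi)=G(\pi)/T(\pi)$.

By optional stopping, the potential at a cycle's first exit from $\mathcal K_R$, counted as zero if there is no exit, has mean at most $\bar D\beta$. At such an exit, (6) is at most $CLW/R$. Also, the expected part of a cycle after time $H$ is at most $C\bar\gamma^H\le C/R$. For stationary $\pi$, it follows that $|G-G_H|+|T-T_H|\lesssim1/R$. The ratio $G/T$ is 1-Lipschitz in each argument on $\{T\ge1,\ 0\le G\le T\}$, so
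$$|\rho(\pi)-G_H(\pi)/T_H(\pi)|\lesssim1/R.\tag{7}$$

## B Proof of Theorem 5.1

The proof uses the fact that a short list of memory updates is sufficient for every transition law.

**Lemma B.1.** *The list $\Phi(h)$ contains $\phi\equiv1$ and has at most $M|\mathcal K_{\alpha R}|$ members. For any random pair $(X,J)\in\mathcal K_{\alpha R}\times[M]$, some random $\phi\in\Phi(h)$, independent of $X$, satisfies*
$$\mathbb EW^\phi(X)\le\mathbb E[c_JW(X)],\qquad\mathbb Eh^\phi(X)\ge\mathbb Eh(X,J).$$

*Proof.* Each $\phi_\lambda(x)$ is nonincreasing and right-continuous in $\lambda$, and equals 1 for large $\lambda$. This proves the first claim.

Let $b:=\mathbb E[c_JW(X)]$, and take the least $\lambda$ with $\mathbb EW^{\phi_\lambda}(X)\le b$. If $\lambda=0$, use $\phi_0$. Otherwise, mix $\phi_\lambda$ with its left limit so that $\mathbb EW^\phi(X)=b$. Both maps maximize $h(x,j)-\lambda c_jW(x)$ pointwise. Hence $\mathbb Eh^\phi(X)-\lambda b\ge\mathbb Eh(X,J)-\lambda b$. □

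**Step 1: Concentration and sample count.** By induction, $h_0\le h_k\le k$, so $|h_k|\le CL$ on $\mathcal K_{\alpha R}$. Before each round, the lists for all $\rho$ are determined and have $\mathrm{poly}(R)$ members in total. Hoeffding's inequality and a union bound give an event of probability $1-o(1)$ on which:

- every estimate $\widehat r+\widehat Ph_k^\phi$ has error at most $W(s)/R$;
- every estimate $\widehat PW^\phi$ has error at most $W(s)^2/R$;
- every estimate of $F(\rho)$ has error at most $CL/R$.

The last item uses $|h_0|\le CLW/R$ outside $\mathcal K_R$. We work on this event. Summing over shells, the sample count is $\lesssim R^2\sum_\ell\ell^{\nu-2}\lesssim R^{\max\{2,\nu\}}$. Each program (3) has an optimum supported on at most two pairs, so it can be solved by enumeration.

**Step 2: The stored rules are valid.** Write $j'$ for the next memory. At every stage $k$, the rule stored at $(s,j)$ satisfies
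$$\mathbb E[c_{j'}W(S')]\le\bar\gamma c_jW(s),\qquad h_k(s,j)\le\mathbb E[r-\rho+h_k(S',j')].\tag{8}$$
For the base rule, Jensen's inequality gives $\mathbb Eh_0(S',1)\ge h_0(s,j)+1$, and $r-\rho\ge-1$. For a newly stored rule, (8) follows from (3) and Step 1. It persists because $h_k$ is nondecreasing in $k$.

The first inequality makes $\pi_\rho$ a $(\bar\gamma,D)$-stable controller. Now telescope the second until $\tau$, using $h_H\le H$, $h_H(s_\circ,\cdot)=0$ and $\mathbb E\tau<\infty$. This gives
$$F(\rho)\le G(\pi_\rho)-\rho T(\pi_\rho).\tag{9}$$

**Step 3: Compare with a stable controller.** Let $\pi$ be $(\gamma,D)$-stable with certificate $V$, and put $y(s,z):=\mathbb E^\pi_{s,z}\sum_{t<\tau}(r(S_t,A_t)-\rho)$. Let $\Delta_k:=C_1(\gamma^k+L/R)$, with $C_1$ large. We claim that
$$h_k(s,j)\ge y(s,z)-\Delta_kV(s,z)\qquad\text{whenever }c_jW(s)\ge V(s,z).\tag{10}$$

Set $\eta(s):=2W(s)/((\bar\gamma-\gamma)R)$. By (6), $y-h_0\le C(1+\log W)$. This proves (10) when $k=0$ or $\eta(s)\ge1$. The claim is trivial at $s_\circ$. All remaining states lie in $K$, and for them we use induction on $k$.

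Run $\pi$ for one step from $(s,z)$, and let $j'$ be the least index with $c_{j'}W(S')\ge V(S',Z')$. Since $D^{1/M}\le D_\star$,
$$\mathbb E[c_{j'}W(S')]\le D_\star\gamma V(s,z)\le\bar\gamma c_jW(s).$$
Apply Lemma B.1 conditionally on each action. Then mix the resulting rule with the base rule, giving the latter weight $\eta(s)$. The mixture has $\mathbb EW^\phi(S')\le\bar\gamma c_jW(s)-2W(s)^2/R$, so it is feasible in (3). Mixing changes the objective by at most $CL\eta(s)$. Therefore
$$h_{k+1}(s,j)\ge\mathbb E[r-\rho+h_k(S',j')]-CLW(s)/R\ge y(s,z)-(\gamma\Delta_k+CL/R)V(s,z).$$
This proves (10) once $C_1(1-\gamma)\ge C$.

**Step 4: Combine the bounds.** Taking $k=H$ and $j=M$ in (10) gives $F(\rho)\ge G(\pi)-\rho T(\pi)-CL/R$. For large $C_0$, the last grid point not exceeding $\rho(\pi)$ therefore passes the algorithm's final test. By (9) and $T\ge1$, every passing $\rho$ satisfies $\rho(\pi_\rho)\ge\rho-CL/R$. The error is $O(L/R)$. □

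## C Proof of Theorem 5.2

Fix a $(\gamma,D)$-stable stationary policy $\pi^\star$, with certificate $V^\star$, such that $\rho(\pi^\star)\ge\rho^\star-1/R$.

**Step 1: Define the concentration events.** For the state marginal at time one, Cauchy–Schwarz gives
$$\mathbb E\|\widehat d_1-d_1\|_1\le\sum_{s\in K}\sqrt{\frac{d_1(s)}{n_\circ}}\le\Big(\frac\beta{n_\circ}\sum_{s\in K}\frac1{W(s)}\Big)^{1/2}\lesssim\frac1R,$$
because $\sum_K1/W\lesssim R^{\max\{0,\nu-1\}}$. By Markov's inequality, with probability $1-o(1)$, this error and the reference reward error are $\lesssim1/R$, and $\langle\widehat d_1,W\rangle\le\beta L$.

Since $n_t\ge CL^3$, Hoeffding's inequality shows that $(\pi^\star,V^\star)$ and $(\pi_{\rm stab},W)$ survive every round with probability $1-o(1)$. It also gives (5).

For $f:\mathcal S\to[0,1]$, let $\xi_f(e):=(\widehat P_t-P)f(e)$. Given the past, these variables are independent across rows, and $\Pr(n_t\xi_f^2>x)\le2e^{-2x}$. Hence $\mathbb E\exp(n_t\xi_f^2)\le3$.

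The sum $\sum_{E_\ell}n_t\xi_f^2$ is convex in $f$ and depends only on the restriction of $f$ to $\mathcal K_{2\alpha\ell}$. Its maximum is attained at an indicator function, so it exceeds $x$ with probability at most $2^{|\mathcal K_{2\alpha\ell}|}3^{|E_\ell|}e^{-x}$. Thus, with probability $1-o(1)$,
$$\sum_{e\in E_\ell}n_t(e)\xi_f(e)^2\le CL\ell^\nu\qquad\text{for all }t,\ell,f.\tag{11}$$
The same bound holds for $\widehat r_t-r$. We work on all these events.

**Step 2: Estimate every surviving flow.** Let $B_x:=\{e\in E_\ell:|\xi_f(e)|>x\}$. By (11), $\sum_{B_x}n_t\le CL\ell^\nu/x^2$. After allocation, no set satisfies (4). Hence every surviving candidate has $\widehat d_t^\pi(B_x)\lesssim1/(Rx)$ for $x\in(0,1]$. Integrating over $x\in[1/R,1]$, bounding the rest by $1/R$, and summing over shells gives
$$\sup_f\sum_e\widehat d_t^\pi(e)|\xi_f(e)|\lesssim1/R,\tag{12}$$
and likewise for rewards.

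Each time step increases $\|\widehat d_t^\pi-d_t^\pi\|_1$ by at most twice the left side of (12). So all final candidates have flow errors $\lesssim1/R$, and errors $\lesssim1/R$ in $G_H$ and $T_H$. Applying (7) to $\pi^\star$ yields
$$\rho^\star-G_H(\widehat\pi)/T_H(\widehat\pi)\lesssim1/R.\tag{13}$$

**Step 3: Drift violations are rarely visited.** Let $\mathcal B:=\{s\in K:P^{\widehat\pi}\widehat V(s)>\gamma_1\widehat V(s)\}$. Take $s\in\mathcal B$ in shell $\ell$, and let $f:=\min\{1,\widehat V/(2\alpha D\ell)\}$. The candidate passed every elimination test, so $\sum_a\widehat\pi(a\mid s)|\xi_f(s,a)|\ge c$ in every round, for large $R$. Step 2 then gives $d_t^{\widehat\pi}(\mathcal B)\lesssim1/R$.

Put $\mathcal F:=\mathcal B\cup(\mathcal S\setminus\mathcal K_R)$. From time one until a cycle of $\widehat\pi$ ends or enters $\mathcal F$, the function $\widehat V$ contracts at rate $\gamma_1$. The first entry occurs after time $H$, or by leaving the core, or in $\mathcal B$ by time $H$. Consequently,
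$$\Pr{}^{\widehat\pi}(\text{a cycle visits }\mathcal F)\le D\beta\gamma_1^{H-1}+\frac{D\beta}R+\sum_{t\le H}d_t^{\widehat\pi}(\mathcal B)\lesssim\frac1R.\tag{14}$$

**Step 4: Prove global stability.** We have $W\le V_{k_0}\le\bar DW$. Let $s\ne s_\circ$. If $V_{k_0}(s)<\bar DW(s)$, then for some $k$,
$$\bar\gamma V_{k_0}(s)\ge U_k(s)\ge P^{\widehat\pi}V_k(s)\ge P^{\widehat\pi}V_{k_0}(s).$$
Otherwise, $P^{\pi_{\rm stab}}V_{k_0}(s)\le\gamma\bar DW(s)=\gamma V_{k_0}(s)$. Thus $\widetilde\pi$ is $(\bar\gamma,\bar D)$-stable.

**Step 5: Bound the loss from repair.** Let $\sigma$ be the hitting time of $\mathcal F$, and define
$$Y_k(s):=\bar D\,\mathbb E_s^{\widehat\pi}\big[\bar\gamma^{-(\sigma\wedge k)}W(S_{\sigma\wedge k});\ \sigma\wedge k<\tau\big].$$
We claim that $V_k\le\widehat V+Y_k$. This is immediate for $k=0$, on $\mathcal F$, and at $s_\circ$. At other states, induction and (5) give
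$$V_{k+1}\le\max\{W,U_k/\bar\gamma\}\le\widehat V+P^{\widehat\pi}Y_k/\bar\gamma=\widehat V+Y_{k+1}.$$
Splitting according to whether $\sigma>k$, we also have
$$Y_k(s)\le\bar DW(s)\big[D(\gamma_1/\bar\gamma)^k+(\alpha/\bar\gamma)^k\Pr{}_s^{\widehat\pi}(\sigma<\tau)\big].$$
By the choice of $k_0$, every state with $V_{k_0}(s)=\bar DW(s)$ has $\Pr_s^{\widehat\pi}(\sigma<\tau)\ge c$. By the strong Markov property and (14), a cycle of $\widehat\pi$ visits such a state with probability $\lesssim1/R$.

The policies $\widehat\pi$ and $\widetilde\pi$ agree at all other states. Coupling their truncated cycles shows that their values of $G_H$ and $T_H$ differ by $\lesssim1/R$. Now (13), and (7) applied to $\widetilde\pi$, give $\rho^\star-\rho(\widetilde\pi)\lesssim1/R$.

**Step 6: Count samples by constructing a switch.** The reference row, the initial allocations and the repair cost $\lesssim R^{\max\{2,\nu+1\}}$. It remains to count the doublings. Fix $t$ and $\ell$. A row is doubled only while $n_t(e)<R^{\nu+2}$, so it is doubled at most $J:=\lceil(\nu+2)\log_2R\rceil$ times.

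Let $(\pi_i,V^{(i)},B_i)$ trigger the $i$th doubling, and put $p_i:=\widehat d_t^{\pi_i}(B_i)$. This doubling adds at most $\ell^\nu R^2p_i^2$ samples. Group the doublings by two labels:

- a dyadic number $p\in[1/(2R),1]$ with $p\le p_i<2p$;
- a shell $\ell_1$ such that paths with $S_1$ in that shell contribute at least $p/(CL)$ to $p_i$.

There are $O(L^2)$ groups. A group has size $g\le J|E_\ell|\lesssim\ell^\nu$, so we may keep $m:=\min\{g,\lfloor\ell^\nu\rfloor\}\gtrsim g$ of its members.

Build a chain with a root of potential $2\ell_1$, nodes $(s,j)\in K\times[t]$ of potential $W(s)$, and $m$ outputs of potential $\ell$. Its transitions are as follows.

- Every action at the root leads to $(s,1)$ with probability $\gamma\ell_1\widehat d_1(s)/(\beta L)$, for $s$ in shell $\ell_1$. By Step 1, these probabilities sum to at most $\gamma$, and the expected next potential is at most $\gamma\ell_1$.
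- From layer $j<t$ to layer $j+1$, use $\widehat P_j/(1+1/H)$ restricted to $K$.
- From $(s,t)$, action $a$ leads to output $i$ with probability $\gamma/(DJ)$ if $(s,a)\in B_i$. At most $J$ outputs qualify.

Divide all potentials by $2\ell_1$. Because $(\pi_{\rm stab},W)$ survived, this chain is a switch, and $\Lambda=\ell/(2\ell_1)\le\ell$. For output $i$, use $\pi_i$, with $v=V^{(i)}/(2\ell_1)$ on the layers and $v=Dw$ at the root and outputs. The earlier elimination tests and the first and third items give the drift inequalities. This policy reaches output $i$ with probability $\gtrsim\ell_1p$, so the switch has gain $u\gtrsim\ell p$.

By (2), $m\ell^\nu\le(\ell/u)^\chi\lesssim p^{-\chi}$. The group therefore adds $\lesssim R^2p^{2-\chi}\lesssim R^{\max\{2,\chi\}}$ samples. Summing over groups, shells and rounds completes the proof. □

## D Proof of Proposition 3.1

**Lemma D.1 (Composition).** *A switch with parameters $(m,\Lambda,u)$ yields one with parameters $(m^t,\Lambda^t,u^t)$ for every $t\ge1$.*

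*Proof.* Repeatedly identify each output with the root of a new copy, scaling potentials to match. To reach a final output, use the prescribed policies and certificates in the copies along its path. In all other copies, use stabilizing actions and $v=w$.

At a selected junction, the old value $Dw$ is replaced by a value at most $Dw$. At any other junction, the new value is $w$. Both changes preserve the preceding drift inequalities. The reaching probabilities multiply. □

**Lower bound.** Let each action at the root lead to its own output with probability $\gamma$, and take $w\equiv1$ and $v\equiv D$. Substituting $(m,\Lambda,u)=(|\mathcal A|,1,\gamma)$ and $\ell=|\mathcal A|^{1/\nu}$ in (2) gives the bound.

**Upper bound.** Given a switch, define $Q(x,\cdot):=\sum_a\max_o\pi_o(a\mid x)\,p(\cdot\mid x,a)$. This kernel dominates every $p^{\pi_o}$. Each action contributes at most $\gamma Dw(x)$ to $Qw(x)$, so
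$$Qw\le|\mathcal A|D\gamma w\le\gamma^{1-\omega}w .$$
Let $t_0:=\lfloor\log(2/u)/\log(1/\gamma)\rfloor$. By optional stopping, $\pi_o$ reaches $o$ after time $t_0$ with probability at most $\gamma^{t_0+1}/\Lambda\le u/(2\Lambda)$. Summing the remaining mass over outputs gives
$$mu/2\le\sum_{t=1}^{t_0}Q^tw(\text{root})\le t_0(2/u)^{\omega-1}.$$
Apply this inequality to the compositions in Lemma D.1 and take roots. In the limit, $m\le u^{-\omega}$.

In (2), we also have $m\le\ell^\nu$. Take the geometric mean of these two bounds with weights $2\nu/(\nu+\omega)$ and $(\omega-\nu)/(\nu+\omega)$. The result is $m\ell^\nu\le(\ell/u)^{2\nu\omega/(\nu+\omega)}$. □

## E Proof of Theorem 5.3

Write each reward as $1/2$ plus a *payoff*. Then $\rho-1/2$ equals the mean cycle payoff divided by $T\in[1,T_0]$. Unspecified payoffs are zero, and unspecified transition probability goes to $s_\circ$. Certificates equal 1 at $s_\circ$.

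At a *binary* state, one action is called *on*. All other actions are *off* and return to $s_\circ$ with zero payoff. The policy $\pi_{\rm stab}$ plays off.

### E.1 Bounds for All Controllers

For the rate $\varepsilon^{-2}$, use one state of large constant potential, entered with constant probability and left immediately. Two actions have Bernoulli rewards with means $1/2\pm C\varepsilon$ in unknown order. A successful output identifies the order, while each query contributes $O(\varepsilon^2)$ Kullback–Leibler divergence. Pinsker's inequality gives $\Omega(\varepsilon^{-2})$.

For the rate $\varepsilon^{-\nu}$, let the reference row enter $n=\lfloor\ell^\nu/2\rfloor$ states of potential $\ell$ uniformly, with total probability $(\beta-1)/\ell$. At each state, a hidden fair coin decides which of two actions pays $1/2$, and all actions return to $s_\circ$. For $\varepsilon=c/\ell$, success requires average mass at least $0.9$ on the paying actions. After $n/10$ queries, this mass has mean at most $0.55$. By Markov's inequality, the success probability is at most $0.55/0.9<2/3$.

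### E.2 Two Decisions That Exclude Each Other

From now on, $D>D_\star$ and all payoffs are deterministic.

**Lemma E.1 (Exclusive gadget).** *There is a constant $k$ with the following property. For every $\delta\in(0,1)$ and $\ell\ge C$, there is a gadget of $2k+2$ binary states of potential $\ell$, with entries $e_+$ and $e_-$, and a number $b=c\delta^{2k}\le1/4$. Let $g_\pm$ be the expected payoff from $e_\pm$ until $s_\circ$.*

1. *Each of the outcomes $(g_+,g_-)=(b,0)$ and $(0,b)$ is attained by a $(\gamma,D)$-stable stationary policy with $V=W$ at both entries.*
2. *Every $(\bar\gamma,\bar D)$-stable stationary policy has $\max g_\pm\le(1+\delta)b$ and $\min g_\pm\le0$.*

*Proof.* Choose $p\in(\bar\gamma,\min\{1,\gamma D\})$. Next choose $\eta\in(0,1)$ with $(1-\eta)p>\bar\gamma$, and $k$ with $((1-\eta)p/\bar\gamma)^{2k-1}>\bar D$. Set
$$\vartheta:=\frac{\delta\eta}{4k},\qquad c_0:=\frac\gamma{4D},\qquad b_0:=c_0\vartheta^{2k},\qquad b:=\frac{b_0\eta}2 .$$
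The other states are $y_1,\dots,y_{2k}$. Playing on has the following effects.

- At $y_i$, it pays $\vartheta^i$ and, if $i<2k$, moves to $y_{i+1}$ with probability $p$.
- At $e_+$, it pays $-b_0(k-\eta/2)$ and moves to each odd $y_i$ with probability $c_0\vartheta^{2k-i}$.
- At $e_-$, it does the same with the even indices.

For part 1, play on at one entry and at the $y_i$ of its parity, and off elsewhere. That entry earns $kb_0-b_0(k-\eta/2)=b$. Take $V=D\ell$ at the active $y_i$, and $V=\ell$ at the other gadget states. The required inequalities are $p\ell+1\le\gamma D\ell$ and $2c_0D\ell+1\le\gamma\ell$. Both hold for large $\ell$.

For part 2, let $\pi_i$ be the probability of playing on at $y_i$. Stability gives $\bar\gamma V(y_i)\ge\pi_ip\,V(y_{i+1})$, so $\prod_{i<2k}(\pi_ip/\bar\gamma)\le\bar D$. Hence some $\pi_i$ is below $1-\eta$.

The expected payoff from $y_i$ is at most $\pi_i\vartheta^i/(1-\vartheta)\le\vartheta^i(\pi_i+2\vartheta)$. Playing on at an entry therefore earns at most
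$$b_0\Big(\sum_{i\text{ of its parity}}\pi_i-k+\frac{(1+\delta)\eta}2\Big).$$
This is always at most $(1+\delta)b$. It is negative for a parity that contains an index with $\pi_i<1-\eta$. □

### E.3 Reference-Row Hard Family

Take $n:=\lfloor\ell^\nu/(8k+8)\rfloor$ gadgets at potential $\ell$, with $\delta=1/100$. The core bound holds for large $\ell$. Draw independent fair signs $\sigma_j$, and put $q:=(\beta-1)/\ell$. The reference row enters gadget $j$ at entry $\sigma_j$ with probability $q/n$.

By Lemma E.1(1), $\rho^\star-1/2\ge qb/(1+3q)$. Set $\varepsilon:=qb/100$. From an output policy, guess $\sigma_j$ to be the entry with positive payoff, guessing arbitrarily if that entry is not unique. The guess depends only on the output, because the gadgets are the same in all instances. By Lemma E.1(2), success for large $\ell$ requires at least $0.9n$ correct guesses.

With $n/(10q)$ queries, the expected number of revealed signs is at most $n/10$, and all other signs remain fair. The expected fraction of correct guesses is at most $0.55$, so the success probability is below $2/3$. Hence $N_{\rm stat}(\varepsilon)=\Omega(n/q)=\Omega(\varepsilon^{-(\nu+1)})$.

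### E.4 Steering Hard Family

Fix a switch and a value $\ell$ allowed in (2). We may assume $m\ge2$, since otherwise its ratio is below $\nu$ and Section E.3 applies. Multiply its kernel by a constant slightly below one. This changes the ratio arbitrarily little, and makes all drift inequalities hold at a rate strictly below $\gamma$.

**Step 1: Construct the common part.** Compose the switch $t$ times, and let $t\to\infty$. Scale it so that its $m^t$ outputs, now called *leaves*, have potential $\ell_t:=\lambda\ell^t$, where $\lambda$ is a large constant. The reference row enters the root with probability $(\beta-1)/W(\text{root})$. Any chosen leaf can then be reached with probability at least $(\beta-1)u^t/\ell_t$ per cycle.

Stage $i$ has $O(m^i)$ states. Their potentials are at least $c\lambda\ell^t\Lambda^{i-t}\ge c\lambda m^{i/\nu}$. For large $\lambda$, at most $x^\nu/4$ of all these states have potential at most $x$, for every $x$. Also, the strict drift margin absorbs the contribution of returning to $s_\circ$, which is at most 1. Inside the switch, $\pi_{\rm stab}$ uses the stabilizing actions.

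Add $n:=\lfloor\ell_t^\nu/(8k+8)\rfloor$ gadgets at potential $\ell_t$, shared by all leaves. Use
$$I:=4\lceil\log n\rceil,\qquad\delta:=1/(2I^2).$$
The core bound still holds.

**Step 2: Hide one profitable leaf.** Let $\mu_0$ and $\mu_1$ be the laws of $\cos(2\pi i/I)$ and $\cos((2i+1)\pi/I)$, with $i$ uniform on $\{0,\dots,I-1\}$. Both grids integrate trigonometric polynomials of degree below $I$ exactly, so the laws have equal moments of all orders below $I$. Their mean absolute values are $a_0=\frac2I\cot\frac\pi I$ and $a_1=\frac2I\csc\frac\pi I$. Thus
$$a_1-a_0=\frac2I\tan\frac\pi{2I}\ge6\delta .$$

Choose a leaf $o^\star$ uniformly. For each leaf $o$ and gadget $j$, independently draw $x_{oj}$ from $\mu_1$ if $o=o^\star$, and from $\mu_0$ otherwise. Leaves are binary states. With $b_1:=\gamma b/4$, playing on at $o$ pays $-b_1(1+a_0+4\delta)$ and moves to entry $\pm$ of gadget $j$ with probability $\gamma(1\pm x_{oj})/(4n)$. These probabilities sum to $\gamma/2$. Every resulting instance satisfies Assumption 2.1.

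Put $X_o:=n^{-1}\sum_j|x_{oj}|$. By Hoeffding's inequality, every $X_o$ is within $\delta$ of its mean, except with probability $2m^te^{-2n\delta^2}=o(1)$. Step 3 works on this event.

**Step 3: Success nearly identifies the hidden leaf.** Consider the policy that steers to $o^\star$, plays on there and off at other leaves, and orients gadget $j$ by the sign of $x_{o^\star j}$. Lemmas D.1 and E.1 show that it is $(\gamma,D)$-stable. Its payoff from $o^\star$ is $b_1(X_{o^\star}-a_0-4\delta)\ge b_1\delta$. Therefore $\rho^\star\ge1/2+2\varepsilon_t$, where
$$\varepsilon_t:=\frac{(\beta-1)u^tb_1\delta}{2T_0\ell_t}=(u/\ell)^t\,t^{-O(1)} .$$
At accuracy $\varepsilon_t$, a successful output must have positive cycle payoff.

By Lemma E.1(2), a stable stationary output that plays on at $o$ earns at most
$$b_1\big[(1+\delta)(1+X_o)-1-a_0-4\delta\big]\le b_1(X_o-a_0-2\delta).$$
This is at most $b_1$ for $o=o^\star$, and at most $-b_1\delta$ for every other leaf.

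Let $q_o$ be the probability that a cycle plays on at $o$. The switch is known, so $q_o$ depends only on the output. Success forces $o^\star$ to belong to
$$\mathcal L:=\Big\{o:\ q_o>\delta\sum_{o'\ne o}q_{o'}\Big\},\qquad\text{and}\qquad|\mathcal L|\le1+1/\delta=o(m^t).$$

**Step 4: Convert identification into samples.** Draw in advance the sequence of replies to the on action at each leaf. Given $o^\star$, these sequences are independent. A reply's gadget index, or its return to $s_\circ$, has a law that does not depend on the $x_{oj}$.

Among the first $n$ replies at a given leaf, some gadget index occurs $I$ or more times with probability at most $n\binom nIn^{-I}\le n/I!=o(1)$. Otherwise, given the indices, the likelihood of the signs has degree below $I$ in each $x_{oj}$. Its average is then the same under $\mu_0$ and $\mu_1$. So the two laws of the first $n$ replies have total variation distance $o(1)$.

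Consider an algorithm with budget $m^tn/10$, and a null experiment in which every leaf uses $\mu_0$. With probability $1-o(1)$, we can couple the real and null runs so that they agree until $o^\star$ is queried more than $n$ times.

In the null run, at most $m^t/10+o(m^t)$ leaves are queried more than $n$ times or belong to $\mathcal L$. This set is independent of $o^\star$. If it misses $o^\star$ and the coupling holds, the real run has the same output, and fails by Step 3. The success probability is therefore at most $1/10+o(1)$. For large $t$,
$$N_{\rm stat}(\varepsilon_t)\ge m^tn/10\ge c\,(m\ell^\nu)^t .$$

The function $N_{\rm stat}$ is nonincreasing, and $\log(1/\varepsilon_t)=t\log(\ell/u)+O(\log t)$. Hence
$$\liminf_{\varepsilon\to0}\frac{\log N_{\rm stat}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\log(m\ell^\nu)}{\log(\ell/u)} .$$
Taking the supremum in (2) proves the theorem. □
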